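\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb R}\def\C{\mathbb C}\def\F{\mathbb F}\def\Z{\mathbb Z}
\def\cA{\mathcal A}\def\cN{\mathcal N}\def\1{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{Step #1.}}

\title{Counting the clusterings of a multipartite loglinear graph model via B\'ezout's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

We ask how many different partitions of the vertices can produce the same random graph in the multipartite loglinear ($k$-$\beta$) model. Relabelings of the $k$ clusters are not counted as different. Under a full rank condition on the log-odds, the maximum is exactly $k!$ for every $k$. If loops are allowed and $k$ is the least possible number of clusters, the same sharp bound holds at every rank once $k$ exceeds an absolute constant. For fixed $k$, bounded parameters and uniformly full rank, we deduce that a list of $k!$ candidate partitions can be uniformly consistent, while in general no shorter list can. When $k$ is part of the input, deciding from the exact log-odds whether a second clustering exists is NP-complete, even at full rank.

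\section{\label{intro}Introduction}

Parametric community detection fits a model to a graph and reports the partition that comes with the fit. This presupposes that the distribution of the graph determines the partition. In the stochastic block model~\cite{HLL} with distinct blocks, the clusters are the classes of equal rows of the probability matrix. In the degree-corrected model~\cite{KN} they are the classes of proportional rows; the effect of the unobserved diagonal is treated in~\cite{PZH}.

Bolla and Elbanna~\cite{BE} study a richer model, introduced in~\cite{Cs}. Each cluster carries a $\beta$ model~\cite{CDS}, and each pair of clusters a Rasch model. If $c_i\in\{1,\dots,k\}$ is the cluster of vertex $i$, the edges are independent and
\begin{equation}\label{model}
 \Lambda_{ij}:=\ln\frac{p_{ij}}{1-p_{ij}}=\beta_{ic_j}+\beta_{jc_i}.
\end{equation}
They estimate the partition and the affinities $\beta_{iv}$ by an EM iteration, and interpret the clusters as social groups. Our question is how far any improvement of such a procedure can go towards determining the partition.

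The closest earlier work concerns the popularity adjusted block model of~\cite{SC}, which for positive probabilities is~(\ref{model}) with $\ln p_{ij}$ on the left. In~\cite{SC,NRP}, detectability conditions are imposed in order to make the partition unique. In~\cite{KTT}, the partition is recovered from the eigenvectors of a probability matrix of rank $k^2$, using an indefinite inner product. In~\cite{DLGT}, clustering error rates are expressed by the difficulty of reassigning one vertex. None of these papers bounds the number of partitions when uniqueness fails. Our bounds concern only the matrix $\Lambda$, so they apply to that model too.

The lower bound comes from a simple example. Take $k$ cohesive blocks with internal log-odds $\varepsilon$, and $k$ repulsive blocks with internal log-odds $-\varepsilon$; all other log-odds are $0$. Every way of pairing the cohesive blocks with the repulsive ones gives $k$ clusters that obey~(\ref{model}). Thus there are $k!$ different partitions. (For $k=2$ and the logarithmic link, after a constant shift, this example satisfies the linear independence conditions A1 and A1* of~\cite{NRP}. Those conditions alone therefore do not imply uniqueness.)

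Our main result is that this example is extremal. At full rank, we place all the partitions among the components of a system of equations of degrees $2,3,\dots,k$, and apply B\'ezout's inequality. This is reminiscent of the use of power sums in shuffled regression~\cite{Ts}, but here the equations must isolate the solutions for an arbitrary quadratic form. At lower rank, with loops allowed, an extremal graph argument gives the same bound for large $k$. For the remaining small $k$ at lower rank we prove only the bound $(2k-1)!!$.

Section~\ref{blocks} contains the linear algebra, the example and a rank lemma. The upper bounds are proved in Section~\ref{main}. Section~\ref{appl} gives the statistical and computational consequences, and Section~\ref{conc} concludes.

\section{\label{blocks}The building blocks}

\subsection{Isotropic partitions}

Let $\Lambda$ be a real symmetric $n\times n$ matrix. An unlabeled partition $\pi$ of the vertices is a \textit{clustering of $\Lambda$} if there are affinities with $\Lambda_{ij}=\beta_{ic_j}+\beta_{jc_i}$ for all $i,j$, including $i=j$. This is the model with loops. For the \textit{loopless graph} of~\cite{BE}, the equation is required only for $i\ne j$. A \textit{$k$-clustering} has exactly $k$ classes.

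Put $\ip{x}{x'}=x^T\Lambda x'$, and call $x$ \textit{null} if $\ip xx=0$. Let $W$ be the space of vectors with coordinate sum zero. Its subspace $W_I$ consists of the vectors supported on the set $I$, and $W_\pi$ of the vectors with sum zero on each class of $\pi$. Let $R=W\cap W^\perp$, and let $\rho(\Lambda)=\dim W/R$ be the rank of the form on $W$. The coordinate vectors are denoted by $e_i$.

A loopless graph has \textit{full rank} (for the given $k$) if for each vertex $i$ there are disjoint sets $I,J$, not containing $i$, such that the form has rank $2k-2$ on $W_I\times W_J$. This condition involves only off-diagonal entries.

\begin{lemma}\label{basic}
Let $k\ge2$.
\begin{itemize}
\item[(a)] $\pi$ is a clustering of $\Lambda$ if and only if the form vanishes on $W_\pi\times W_\pi$.
\item[(b)] If $\pi$ is a clustering, then $\rho(\Lambda)\le2|\pi|-2$. In case of equality, $R\subset W_\pi$.
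\item[(c)] For a loopless graph of full rank, every choice of the diagonal gives $\rho(\Lambda)\ge2k-2$, and at most one choice gives equality.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Necessity follows by substitution. Conversely, let $\Pi$ be the matrix that averages over the classes. If $(\mathrm{Id}-\Pi)\Lambda(\mathrm{Id}-\Pi)=0$, then $\Lambda=N+N^T$ with $N=(\Lambda-\Pi\Lambda/2)\Pi$. The entry $N_{ij}$ depends only on $i$ and $c_j$.

(b) The image of $W_\pi$ in the nondegenerate space $W/R$ is totally isotropic, so its codimension is at least $\rho(\Lambda)/2$. This codimension is at most $|\pi|-1$, with equality only if $R\subset W_\pi$.

(c) The inequality is clear. For uniqueness we use the argument of Anderson and Rubin~\cite{AR} from factor analysis. Take a nonzero minor of order $2k-2$ on $W_I\times W_J$. Border it with the vectors $e_i-e_{i'}$ and $e_i-e_{j'}$, where $i'\in I$ and $j'\in J$. If $\rho(\Lambda)=2k-2$, the bordered minor vanishes. It is an affine function of $\Lambda_{ii}$ with nonzero slope, and it contains no other diagonal entry.
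\end{proof}

\subsection{\label{mirror}Mirror block models}

Let $G$ be a positive definite $k\times k$ matrix. Put $\Lambda_G=\mathrm{diag}(G,-G)$ on the vertices $a_1,\dots,a_k,b_1,\dots,b_k$.

\begin{lemma}\label{mir}
We have $\rho(\Lambda_G)=2k-2$. The $k$-clusterings of $\Lambda_G$ are the partitions into pairs $\{a_i,b_{\gamma(i)}\}$, where $\gamma$ is a permutation with $G_{\gamma(i)\gamma(j)}=G_{ij}$ for all $i,j$.
\end{lemma}

\begin{proof}
The difference of two $a$'s, or of two $b$'s, is not null. So a $k$-clustering is a pairing. The product of the differences within the $i$th and the $j$th pair is $G_{ij}-G_{\gamma(i)\gamma(j)}$, which gives the description. Restricting a nondegenerate form to a hyperplane lowers its rank by at most $2$. Hence $\rho(\Lambda_G)\ge2k-2$, and Lemma~\ref{basic}(b) gives equality.
\end{proof}

For a map $h$ from a new vertex set to the old one, consider the \textit{blow-up} $(\Lambda_{h(i)h(j)})$. Clusterings pull back to it, and $\rho$ does not increase. Suppose that $h$ is onto and $\rho(\Lambda)=2k-2$. Then $\rho$ is unchanged, and two copies of a vertex differ by an element of $R$. By Lemma~\ref{basic}(b), the $k$-clusterings of the two matrices correspond bijectively. If each vertex has at least three copies, the loopless graph of the blow-up has full rank. By Lemma~\ref{basic}(c), it has the same $k$-clusterings.

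\subsection{A rank lemma for symmetric polynomials}

For a polynomial $\varphi(s,t)$ write $\varphi_1=\partial\varphi/\partial s$. Let $\F=\C(t_1,\dots,t_k)$ be the field of rational functions.

\begin{lemma}\label{rank}
Let $\cA$ be a $D$-dimensional space of complex $k\times k$ matrices that is closed under replacing any row by zero. For $j\ge0$, consider the functionals
$$
 A\mapsto\sum_{u,v}A_{uv}\,\varphi_1(t_u,t_v)
$$
on $\cA\otimes\F$, where $\varphi$ runs over the symmetric polynomials of degree at most $j+1$. Their span over $\F$ has dimension at least $\min\{j,D\}$.
\end{lemma}

\begin{proof}
The space $\cA$ is the direct sum of its subspaces $\cA_u$ supported on single rows. Scaling the rows is therefore an automorphism of $\cA\otimes\F$, and we may use instead
$$
 \mu_\varphi(A)=\sum_{u,v}A_{uv}\,t_u^2\varphi_1(t_u,t_v).
$$
Let $M_j$ be the span of the $\mu_\varphi$ with $\deg\varphi\le j+1$.

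\step{I} We start with a stabilization argument familiar from nonlinear observability~\cite{HK}. Let the derivation $\partial=\sum_ut_u^2\,\partial/\partial t_u$ act on the coefficients of functionals, in a constant basis of $\cA$. The operator $\Delta=s^2\partial/\partial s+t^2\partial/\partial t$ preserves symmetry, raises the degree by at most one, and commutes with $s^2\partial/\partial s$. Hence $\partial\mu_\varphi=\mu_{\Delta\varphi}$ and $\partial M_j\subset M_{j+1}$.

Suppose that the lemma first fails at $j+1$. Then $j<D$, and $M_j=M_{j+1}$ has dimension $j$ and is invariant under $\partial$. Put $h=\lfloor j/2\rfloor+1$. Since $2h\le j+2$, the space $M_j$ contains $\mu_{\Delta^m(st)^a}$ for all $m\ge0$ and $1\le a\le h$.

\step{II} Let $\cN\subset\cA\otimes\F$ be the annihilator of $M_j$. It is nonzero and has codimension $j$. The operator $\exp(\tau\Delta)$ substitutes $s/(1-\tau s)$ for $s$, and likewise for $t$. With $w_u=1/t_u$, every $A\in\cN$ therefore satisfies
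\begin{equation}\label{poles}
 \sum_{u,v}\frac{A_{uv}}{(w_u-\tau)^{a+1}(w_v-\tau)^a}=0\qquad(a=1,\dots,h),
\end{equation}
first as a power series in $\tau$, and hence as a rational function. For $a=1$, the pole of order $3$ at $w_u$ gives $A_{uu}=0$. Then, for each $a$, only row $u$ contributes to the pole of order $a+1$ at $w_u$. Thus
\begin{equation}\label{rows}
 A_{uu}=0,\qquad\sum_{v\ne u}A_{uv}(w_v-w_u)^{-a}=0\quad(a=1,\dots,h).
\end{equation}

\step{III} Let $\cN_u\subset\cA_u\otimes\F$ be the solution space of~(\ref{rows}), so that $\cN\subset\bigoplus_u\cN_u$. Let $d$ be the dimension of $\{A\in\cA_u:A_{uu}=0\}$. On this space, the $h$ sums in~(\ref{rows}) have rank $\min\{h,d\}$. Indeed, the elements $z_v=(w_v-w_u)^{-1}$, $v\ne u$, are algebraically independent. Take a basis in reduced echelon form, and set $z_v=0$ outside its pivot columns; a Vandermonde matrix $(z_v^a)$ remains.

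Consequently, each $\cN_u$ is zero or has codimension at least $h$. Since $2h>j$, at most one $\cN_u$ is nonzero. So every $A\in\cN$ is supported on one row $u$. Now~(\ref{poles}) with $a=1$ reads $\sum_vA_{uv}/(w_v-\tau)=0$, which forces $A=0$. This contradicts $\cN\ne0$.
\end{proof}

\section{\label{main}The multipartite graph model}

\subsection{Full rank}

We use B\'ezout's inequality in the following form~\cite[Theorem~1]{He}. The common zero set in $\C^n$ of polynomials of degrees at most $d_1,\dots,d_r$, where $d_i\ge1$, has at most $d_1\cdots d_r$ irreducible components.

\begin{theorem}\label{full}
Let $k\ge2$. A symmetric matrix with $\rho(\Lambda)=2k-2$ has at most $k!$ different $k$-clusterings, and no clustering with fewer classes. The same holds for a loopless graph of full rank. Both bounds are attained for every $n\ge6k$.
\end{theorem}

\begin{proof}
Sharpness follows from Lemma~\ref{mir} with $G=\varepsilon\,\mathrm{Id}$ and a blow-up. By Lemma~\ref{basic}(b) and (c), it remains to bound the number of $k$-clusterings of a matrix.

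\step{I} Choose a set $Y$ of $2k-1$ vertices with $W=R\oplus W_Y$. For every $k$-clustering, Lemma~\ref{basic}(b) gives $W_\pi=R\oplus(W_\pi\cap W_Y)$. So the restriction of $\pi$ to $Y$ has $k$ classes and determines $\pi$. We may therefore assume that $n=2k-1$ and $R=0$. Then $W_\pi$ is its own orthogonal complement in $W$.

\step{II} We now work over $\C$. For $y\in\C^n$, define $y^\sharp\in W$ by $\ip{y^\sharp}{x}=y^Tx$ for all $x\in W$, and put $[y,y']=\ip{y^\sharp}{y'^\sharp}$. Let $E_\pi$ be the $k$-dimensional space of vectors that are constant on the classes of $\pi$. Then $y\in E_\pi$ if and only if $y^\sharp\in W_\pi$. Hence
\begin{equation}\label{lag}
 y\in E_\pi\iff[y,y']=0\text{ for all }y'\in E_\pi.
\end{equation}
The space $E_\pi$ is closed under coordinatewise multiplication, so $[y^a,y^b]=0$ for $y\in E_\pi$ and $a,b\ge0$. It follows that the polynomial
$$
 P_\varphi(y)=\sum_{i,j}[e_i,e_j]\,\varphi(y_i,y_j)
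$$
vanishes on $E_\pi$ for every $\varphi$ and every $k$-clustering $\pi$.

\step{III} Fix $\pi$, with class indicators $\1_1,\dots,\1_k$. For symmetric $\varphi$, the derivative of $P_\varphi$ at $y=\sum_ut_u\1_u$ in the direction $\eta$ is
$$
 2\sum_{u,v}A_{uv}(\eta)\,\varphi_1(t_u,t_v),\qquad A_{uv}(\eta)=[\eta\1_u,\1_v].
$$
Since $\sum_uA_{uv}(\eta)=[\eta,\1_v]$, (\ref{lag}) shows that $A(\eta)=0$ exactly when $\eta\in E_\pi$. So the matrices $A(\eta)$ form a space of dimension $k-1$. Setting $\eta$ to zero on a class replaces the corresponding row by zero, and Lemma~\ref{rank} applies. Choose $t_1,\dots,t_k$ outside the zero sets of the relevant minors. This gives a point $y_\pi\in E_\pi$ at which the gradients of the $P_\varphi$ with $\deg\varphi\le j+1$ span at least $j$ dimensions, for $j=1,\dots,k-1$.

\step{IV} Choose successively symmetric polynomials $\varphi^{(1)},\dots,\varphi^{(k-1)}$, with $\deg\varphi^{(j)}\le j+1$, such that the gradients of the $P_{\varphi^{(j)}}$ are independent at every $y_\pi$. This is possible because, at each stage, each of the finitely many $\pi$ excludes only a proper linear subspace.

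The common zero set of these $k-1$ polynomials is smooth of dimension $k$ at $y_\pi$, and it contains $E_\pi$. So $E_\pi$ is one of its irreducible components. Different partitions give different spaces $E_\pi$. By B\'ezout's inequality, their number is at most $2\cdot3\cdots k$.
\end{proof}

For loopless graphs some hypothesis is necessary. Let $\Lambda_{ij}=1$ within a set $S$ and $\Lambda_{ij}=0$ otherwise, where $2\le|S|\le n-2$. One cluster does not suffice. For each $i\in S$, the set $S\setminus\{i\}$ and its complement form a $2$-clustering of the loopless graph, as we see by changing $\Lambda_{ii}$ to $0$. So no bound in terms of $k$ holds. The next theorem shows that this is caused only by the missing diagonal.

\subsection{Arbitrary rank}

\begin{theorem}\label{any}
Let $k$ be the least number of classes in a clustering of a real symmetric matrix $\Lambda$. Then $\Lambda$ has at most $(2k-1)!!$ different $k$-clusterings. There is an absolute constant $k_0$ such that, for $k\ge k_0$, it has at most $k!$ of them.
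\end{theorem}

\begin{proof}
All implied constants are absolute. We use Mantel's theorem that a triangle-free graph on $N$ vertices has at most $N^2/4$ edges.

\step{I} \textit{A relative problem.} Let $\sigma$ be any partition, whose parts we call \textit{blocks}. Let $F(\sigma)$ consist of the clusterings that refine $\sigma$ and have the least possible number $k(\sigma)$ of classes. We call them \textit{members}. The \textit{order} of $\sigma$ is $K=k(\sigma)-|\sigma|+1$. Let $f(K)$ be the supremum of $|F(\sigma)|$ over all $\Lambda$ and all $\sigma$ of order at most $K$. Then $f(1)=1$, and we have to bound $f(k)$.

If $\sigma'$ refines $\sigma$ and has $d$ more blocks, the members refining $\sigma'$ form either the empty set or $F(\sigma')$. So there are at most $f(K-d)$ of them.

A \textit{pair} will mean two vertices of the same block. If a member joins the pair $a,b$, then $\Lambda(e_a-e_b)$ is constant on its classes. The member therefore refines the partition $\sigma_{ab}$ obtained by cutting the blocks along the level sets of this vector. Conversely,
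\begin{equation}\label{sat}
 \text{if $e_a-e_b$ is null and orthogonal to $W_\pi$, then the member $\pi$ joins $a,b$,}
\end{equation}
since otherwise two classes could be merged.

We regard differences as elements of the nondegenerate space $V=W_\sigma/(W_\sigma\cap W_\sigma^\perp)$. Call $a,b$ \textit{twins} if $e_a-e_b=0$ in $V$. By~(\ref{sat}), twins are always joined. Deleting one of them preserves the members and their numbers of classes in each block. So, whenever we estimate $F(\sigma)$, we may assume that $\sigma$ has no twins.

An \textit{event} is the set of members that join a given pair, or the set of members in which a given vertex of a block of size at least $2$ is a singleton. Every event forces a proper refinement of $\sigma$, so it has at most $f(K-1)$ members.

\step{II} \textit{A first bound.} Let $S$ be a union of $b$ blocks. A member has \textit{excess} $s$ on $S$ if it has $b+s$ classes there. We claim that
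\begin{equation}\label{crude}
 \#\{\text{members with excess $s$ on $S$}\}\le(2s+1)^if(K-i)\qquad(0\le i\le s).
\end{equation}
We use induction on $i$, the case $i=0$ being trivial. If $|S|\ge b+2s+1$, choose $b+2s+1$ vertices of $S$ meeting all its blocks. They contain at most $\binom{2s+2}2=(s+1)(2s+1)$ pairs, and each member being counted joins at least $s+1$ of these. Otherwise $S$ contains a block of size between $2$ and $2s+1$. A fixed vertex of it is a singleton or is joined to another vertex, so $2s+1$ events cover all members.

In both cases some event contains at least a fraction $1/(2s+1)$ of the members being counted. It forces a refinement with $d\ge1$ new blocks. If $d\ge i$, we are done. Otherwise the new excess on $S$ lies between $s-d$ and $s$, and the induction hypothesis applies with $i-d$. This proves~(\ref{crude}).

Taking all vertices for $S$, and $i=1$, gives $f(K)\le(2K-1)f(K-1)$. This proves the first assertion of the theorem.

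Define $g(1)=1$ and $g(K)=\max\{f(K),(K-1)g(K-1)\}$. For large $K$ and $1\le s\le K/3$, take $i=\min\{s,\lfloor K/10\rfloor\}$. Then $g(K-i)\le(0.9K)^{1-i}g(K-1)$, so the bound in~(\ref{crude}) is at most $(2s+1)\,0.8^{\,i-1}g(K-1)$. Summing over $s$, we get
\begin{equation}\label{small}
 \#\{\text{members whose excess on $S$ is in }[1,K/3]\}=O(g(K-1)).
\end{equation}

\step{III} \textit{Free sets.} A nonempty proper subset $C$ of a block is \textit{free} if there is a null vector $v_C\in V$ such that
\begin{itemize}
\item $\ip{v_C}{x}=\sum_{i\in C}x_i$ for all $x\in W_\sigma$;
\item all differences within $C$ are multiples of $v_C$.
\end{itemize}
For distinct free sets we have
\begin{equation}\label{meet}
 C\cap C'\ne\emptyset\quad\Longrightarrow\quad\ip{v_C}{v_{C'}}\ne0\ \text{ and }\ |C|,|C'|\le2.
\end{equation}
Indeed, say $p\in C\cap C'$ and $q\in C\setminus C'$. Then $\ip{v_{C'}}{e_p-e_q}=1$, so $\ip{v_C}{v_{C'}}\ne0$. As there are no twins, the indicator of each of the two sets is then injective on the other.

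Suppose that a block $B$ is covered by at most four free sets. In any member, replace the classes inside $B$ by those of these sets that have size at least $3$, and by singletons. By~(\ref{meet}) this is a partition, and by the definition of free sets it is a clustering. Hence every member has at most $8$ classes in $B$. If $|B|\ge9$, every member joins two of nine fixed vertices; if $|B|\le8$, the events at one vertex cover all members. So $|F(\sigma)|\le36g(K-1)$. This suffices for both Steps IV and V, and we exclude this case from now on.

A relation $\sum\lambda_Cv_C=0$ says that $\sum\lambda_C\1_C$ is constant on the blocks. Therefore
\begin{equation}\label{lift}
 \sum\lambda_Cv_C=0\text{ with at most four terms}\quad\Longrightarrow\quad\sum\lambda_C\1_C=0.
\end{equation}
Call a pair \textit{heavy} if its difference is a multiple of some $v_C$, and \textit{light} otherwise. By~(\ref{lift}), the free set $C$ of a heavy pair is unique.

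Given a vertex set $Y$, call a pair $a,b$ in $Y$ \textit{primitive} if no $c\in Y$ of the same block satisfies $e_c-e_a=t(e_b-e_a)$ in $V$ with $0<t<1$. By~(\ref{sat}), a member that joins $a,b$ also joins every such $c$ to them. So its classes in $Y$ are connected by primitive pairs. In particular, a member with at most $\ell$ classes in $Y$ joins at least $|Y|-\ell$ primitive pairs.

The heavy primitive pairs form a triangle-free graph. Indeed, the three differences in a triangle are null, hence mutually orthogonal. By primitivity, no two are parallel. Their free sets are thus disjoint by~(\ref{meet}), contrary to~(\ref{lift}).

Finally, let $a,b$ be a light pair joined by some member. If $\sigma_{ab}$ has at least two new blocks, the event has at most $g(K-2)$ members. Otherwise one block is cut into two parts $C,C'$. If all vertices of $C$ were twins for $\sigma_{ab}$, their differences would lie in the double orthogonal complement of $e_a-e_b$ in $V$, which is its span. Then $C$ would be free and the pair heavy. So at most $g(K-2)$ members of the event have $C$ as a class, and likewise for $C'$. We conclude:
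\begin{equation}\label{light}
 \text{all but $2g(K-2)$ members of a light event split both $C$ and $C'$.}
\end{equation}

\step{IV} \textit{Few members split two blocks.} Let $T(K)$ be the largest possible number of members with positive excess both on $S$ and on its complement, over all $\Lambda$, all $\sigma$ of order at most $K$, and all unions of blocks $S$. We claim that
\begin{equation}\label{two}
 T(K)=O(g(K-1)).
\end{equation}
We may assume that the order is $K$ and that $K$ is large. By~(\ref{crude}), at most $6g(K-1)$ members have excess $1$ on one of the two sides. We count those with excess at least $2$ on both. Choose blocks $B_1$ inside $S$ and $B_2$ outside $S$, each of size at least $2$.

If one of them has fewer than $K$ vertices, take it for $Y$. Some vertex of $Y$ lies in at most $K/2$ heavy primitive pairs. So the members are covered by one singleton event, at most $K/2$ heavy events and at most $K$ light events.

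Otherwise let $Y$ consist of $K$ vertices from each of $B_1,B_2$. A member has at most $K+1$ classes in $Y$, so it joins at least $K-1$ primitive pairs. There are at most $K^2/2$ heavy primitive pairs and at most $K^2$ light ones.

A heavy or singleton event creates exactly one new block. So it contains at most $T(K-1)$ of the members being counted. For a light event, consider those members that split both $C$ and $C'$. Relative to $\sigma_{ab}$, they have positive excess on $C$, on $C'$, and on the union of the other blocks. One of these three excesses is at most $(K-1)/3$. By~(\ref{small}) and~(\ref{light}), a light event thus contains $O(g(K-2))$ of the members being counted. In both cases,
$$
 T(K)\le(K/2+1)\,T(K-1)+O(g(K-1)).
$$
Since $g(K-1)\ge(K-2)g(K-2)$, the ratio $T(K)/g(K-1)$ stays bounded. This proves~(\ref{two}).

\step{V} \textit{The recursion.} We show that, for large $K$ and $\sigma$ of order $K$,
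\begin{equation}\label{rec}
 |F(\sigma)|\le\max\{K!,\ (K-\tfrac13)\,g(K-1)\}.
\end{equation}
Suppose that two blocks have size at least $2$. At most $2g(K-1)$ members leave one of them unsplit, and~(\ref{two}) bounds the others. So assume that there is just one such block $X$; every member splits it into $K$ classes. If $|X|\le2K-2$, each member has at least two singletons in $X$, and so $|F(\sigma)|\le(K-1)g(K-1)$.

Otherwise fix $Y\subset X$ with $|Y|=2K-1$. Give each pair the weight equal to the size of its event divided by $g(K-1)$. Weights are at most $1$. By~(\ref{light}) and~(\ref{two}), light pairs have weight $O(1/K)$. If $\Omega$ is the total weight of the primitive pairs in $Y$, then
\begin{equation}\label{omega}
 (K-1)\,|F(\sigma)|\le\Omega\,g(K-1).
\end{equation}

Call a heavy primitive pair \textit{foreign} if it differs from its free set, and call that set \textit{used}. We first show that there are $O(K^{3/2})$ foreign pairs. If $\{p,q\}$ is used by $a,b$, then $a,b\notin\{p,q\}$, because $e_a-e_b$ is null. For any other free set $\{p,q'\}$, (\ref{meet}) then forces $q'\in\{a,b\}$. So each vertex lies in at most four used sets. By~(\ref{meet}), the intersection graph of the used sets has maximum degree at most $6$.

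Fix $a\ne a'$. A vertex forming foreign pairs with both of them gives $e_a-e_{a'}=\lambda v_C+\lambda'v_{C'}$, where $C$ belongs to its pair with $a$. By~(\ref{lift}), the nonzero function $\psi=\lambda\1_C+\lambda'\1_{C'}$ is the same for all such vertices. Either $C$ meets the support of $\psi$, or $C\subset C'$ and $C'$ meets it. Thus, in the intersection graph, $C$ is within distance two of one of the two sets of a fixed representation of $\psi$. This leaves $O(1)$ choices of $C$, and each accounts for at most two primitive pairs at $a$. So any two vertices have $O(1)$ common neighbors in the graph of foreign pairs. Counting paths of length two gives the bound $O(K^{3/2})$.

Next consider the graph on $X$ whose edges are the free sets of size two. For an edge $\{p,q\}$ we have $\ip{e_p-e_q}{x}=\lambda_{pq}(x_p+x_q)$, with $\lambda_{qp}=-\lambda_{pq}\ne0$. For adjacent edges, the symmetry of the form gives $\lambda_{pq}=\lambda_{pq'}=:\lambda_p$. So each component $\Gamma$ with an edge is bipartite, with $\lambda_p=\pm\lambda$ on its two sides. Summing along paths, we get
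\begin{equation}\label{diag}
 \ip{e_p-e_q}{x}=\lambda_px_p-\lambda_qx_q\qquad(p,q\in\Gamma,\ x\in W_\sigma).
\end{equation}
Let $\Gamma$ maximize $m=|\Gamma\cap Y|$. There are three cases.

\textit{If $m\le K$,} then $Y$ contains at most $K^2/2$ free pairs. So $\Omega\le K^2/2+O(K^{3/2})$, and~(\ref{rec}) follows from~(\ref{omega}).

\textit{If $m=2K-1$,} then by~(\ref{diag}) the form on $W_Y$ is $\sum\lambda_px_p^2$. It is nondegenerate, since $|Y|$ is odd and so $\sum_{p\in Y}1/\lambda_p\ne0$. By Lemma~\ref{basic}(b), the submatrix on $X$ has $\rho=2K-2$. Theorem~\ref{full} gives $|F(\sigma)|\le K!$.

\textit{If $K<m<2K-1$,} put $r=2K-1-m\ge1$. Every pair $a\in\Gamma$, $z\notin\Gamma$ is light. Indeed, by~(\ref{diag}), its free set would contain either $\Gamma\setminus\{a\}$ or $\{a,z\}$. By~(\ref{meet}) it would equal $\{a,z\}$, contrary to $z\notin\Gamma$. Inside $\Gamma$, only pairs from opposite sides are null. Applying Mantel's theorem to $Y\setminus\Gamma$, we obtain
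$$
 \Omega\le\frac{m^2+r^2}4+O(r)=\frac{(2K-1)^2}4-r\Big(\frac m2-O(1)\Big)\le K^2-\frac32K+O(1).
$$
Again~(\ref{rec}) follows from~(\ref{omega}).

By~(\ref{rec}), the numbers $a_K=g(K)/K!$ satisfy $a_K\le\max\{1,(1-\frac1{3K})a_{K-1}\}$ for large $K$. The product of the factors $1-\frac1{3K}$ tends to zero, so $a_K\le1$ from some point on.
\end{proof}

\section{\label{appl}Applications}

We first return to estimation from one observed loopless graph. Following the idea of list clustering~\cite{BBV}, we let an estimator return several labelings. The distance of two labelings is the fraction of vertices on which they differ, minimized over permutations of the labels. The loss of a list is the distance from the true labeling to its nearest entry.

Fix $k\ge2$ and $M,\delta>0$, and let $\|\cdot\|$ be the Frobenius norm divided by $n$. Let $\Theta_n$ consist of the parameters $(c,\beta)$ with $|\beta_{iv}|\le M$ whose matrix $\Lambda$ is at distance at least $\delta$ from every symmetric $\Lambda'$ with $\rho(\Lambda')<2k-2$. Define the larger class $\Theta_n'$ in the same way, using instead the matrices $\Lambda'$ that have a clustering with fewer than $k$ classes.

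\begin{theorem}\label{list}
There is an estimator returning $k!$ labelings whose expected loss tends to zero uniformly over $\Theta_n$. For $k\ge k_0$, the same is true over $\Theta_n'$. If $\delta\le M/(2k)$ and $2k$ divides $n$, every estimator returning fewer than $k!$ labelings has expected loss at least $1/(4k\cdot k!)$ somewhere in $\Theta_n$.
\end{theorem}

\begin{proof}
For the lower bound, blow up $\Lambda_G$ with $G=M\,\mathrm{Id}$ into equal blocks. Each of its $k!$ clusterings has affinities in $\{0,\pm M/2\}$. The matrix has $2k-2$ orthogonal eigenvectors in $W$ with eigenvalues $\pm Mn/(2k)$, so these parameters belong to $\Theta_n$. They give the same distribution, and their labelings are at mutual distance at least $1/(2k)$. A shorter list is at distance at least $1/(4k)$ from one of them. Averaging over the $k!$ parameters gives the bound. We turn to the upper bound.

\step{I} Let $(a_{ij})$ be the observed adjacency matrix. Call a parameter of the class, with edge probabilities $p_{ij}$, \textit{plausible} if
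$$
 \Big|\sum_{i<j}(a_{ij}-p_{ij})q_{ij}\Big|\le n^{7/4}
$$
for all edge probability matrices $(q_{ij})$ of the class. Rounding the affinities behind $q$ to multiples of $1/n$ changes the sum by $O(n)$ and leaves $e^{O(n\ln n)}$ matrices. By Hoeffding's inequality, the true parameter is therefore plausible with probability tending to $1$, uniformly. Two plausible parameters satisfy $\sum_{i<j}(p_{ij}-p'_{ij})^2\le4n^{7/4}$. As the affinities are bounded, $\|\Lambda-\Lambda'\|=O(n^{-1/8})$.

Return $k!$ labelings that cover the plausible labelings with the least radius. It suffices to prove that this radius tends to zero, uniformly in the observed graph.

\step{II} Otherwise there is $\varepsilon>0$ such that, for infinitely many $n$, some $k!+1$ parameters of the class have labelings at mutual distance at least $\varepsilon$ and matrices at mutual distance $o(1)$. Represent each vertex by its labels and affinities under all these parameters. This is a point of the compact space $(\{1,\dots,k\}\times[-M,M]^k)^{k!+1}$, with the maximum metric. Along a subsequence, the empirical distributions converge weakly to some $\nu$.

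Formula~(\ref{model}) defines $k!+1$ continuous kernels on this space. They agree in $L^2(\nu\times\nu)$, hence at all pairs of points of the support of $\nu$, including the diagonal. Let $X$ be a finite $\eta$-net of the support, with $\eta<\min\{1/2,\delta/4\}$. Let $\Lambda_X$ be the common kernel on $X$.

Map each vertex to a nearest point of $X$. All but $o(n)$ vertices move by at most $2\eta$, and so keep their labels. Thus the $k!+1$ labelings give distinct clusterings of $\Lambda_X$. Moreover, the resulting blow-up of $\Lambda_X$ is within $4\eta+o(1)<\delta$ of a matrix of the class. For $\Theta_n$ this gives $\rho(\Lambda_X)=2k-2$, contradicting Theorem~\ref{full}. For $\Theta_n'$ it shows that $\Lambda_X$ needs $k$ classes, contradicting Theorem~\ref{any}.
\end{proof}

The ambiguity is also hard to detect. The next proof combines automorphisms with prescribed lists, as in~\cite{Lu}, with gadgets for linear equations in the spirit of~\cite{CFI}.

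\begin{theorem}
Given $k$ and the integer log-odds of a loopless graph of full rank, it is NP-complete to decide whether a $k$-clustering exists. Given one $k$-clustering as well, it is NP-complete to decide whether there is another.
\end{theorem}

\begin{proof}
For a given partition, (\ref{model}) is a linear system, so both problems are in NP. We reduce from positive 1-in-3 satisfiability~\cite{Sch}: given triples of Boolean variables, make exactly one variable true in each. Over $\Z_3$, take the equations $x+\bar x=w$ for each variable $x$, and $x+y+z=w$ for each triple. Here $w$ and the $\bar x$ are new unknowns. The solutions with values in $\{0,1\}$ are the zero solution and, with $w=1$, the satisfying assignments.

Index a symmetric matrix $G$ by the pairs $(\xi,t)$, with $\xi$ an unknown and $t\in\Z_3$, and the pairs $(E,\eta)$, with $\eta$ a solution of the equation $E$ in its own unknowns. If $\xi$ occurs in $E$, the entry between $(\xi,t)$ and $(E,\eta)$ is the residue of $t-\eta_\xi$ in $\{0,1,2\}$. The other off-diagonal entries are zero. Give each $\xi$ and each $E$ its own diagonal value, large enough to make $G$ positive definite.

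A permutation preserving $G$ preserves each of these families. It satisfies $\gamma_\xi(t)-t=(\gamma_E\eta)_\xi-\eta_\xi$ for all $t$ and $\eta$. So these permutations are exactly the translations by solutions of the whole system.

Add to $\Lambda_G$ a vertex represented by $v=e_{b_j}+e_{b_{j'}}-e_{a_i}\in\R^{2k}$, computing the new entries with the form $\Lambda_G$. The coordinates of $v$ sum to $1$, so $\rho$ is unchanged. For a pairing $\pi$ of Lemma~\ref{mir}, $W_\pi$ is its own orthogonal complement in $\R^{2k}$. Hence the new vertex can join the class of $a_u$ if and only if $v-e_{a_u}\in W_\pi$. This holds for some $u$ exactly when $\gamma(i)\in\{j,j'\}$, and then $u$ is unique. Any number of such vertices can be added simultaneously.

Use them to require $\gamma_\xi(0)\in\{0,1\}$ for every unknown. The $k$-clusterings now correspond to the zero solution and the satisfying assignments. One further vertex, with $j=j'$, requires $\gamma_w(0)=1$ and removes the zero solution. Tripling all vertices, as in Subsection~\ref{mirror}, completes both reductions.
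\end{proof}

\section{\label{conc}Conclusions}

At full rank, the distribution of a multipartite loglinear graph determines its partition up to at most $k!$ alternatives, and this number occurs. No refinement of the EM iteration of~\cite{BE}, and no other estimator, can distinguish between these alternatives. Under the assumptions of Theorem~\ref{list}, reporting $k!$ candidates is enough, although we make no claim about the running time of that estimator.

For matrices of lower rank, the sharp bound is proved only for $k\ge k_0$, and we have not estimated $k_0$. We expect that Theorem~\ref{any} holds with $k!$ for every $k$.

\end{document}
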